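# Event-triggered control of nonlinear systems from data: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, De Persis, Bisoffi and Tesi [1] recently designed event-triggered controllers from data for systems with a constant input matrix and a drift spanned by a known library of smooth functions. Suppose that the data are noise-free and sufficiently rich, and that one of their two controller programs is feasible. Their policies then make the origin asymptotically stable, with ellipsoidal estimates of the basin of attraction, and have an explicit minimum inter-event time on every compact invariant set. We give a short, self-contained proof with the same hypotheses, constants and sets. The inter-event bound follows from the mean value inequality, and one argument covers both policies.

## 1. Introduction

An event-triggered controller holds its input constant until the sampling error reaches a threshold. Its analysis has two parts: a Lyapunov function must decrease between events, and the events must not accumulate. When the threshold is proportional to the size of the state, the second part is the delicate one, because the threshold shrinks as the state converges.

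The standard treatment is due to Tabuada [2]. One differentiates the ratio $|e|/|x|$ of error to state, derives a Riccati differential inequality, and compares the ratio with the solution of the corresponding equation. The method is used for dynamic triggering in [3] and for data-based control of linear systems in [4]. It requires the state not to vanish, which has to be assumed [3, §2.2] or established separately [4, proof of Thm. 2].

In [1], this method is combined with the data-based nonlinear designs of [5, 6]. The main result has two versions, one for an error-state threshold [1, Thm. 1] and one for an error-library threshold [1, Thm. 2]. Each rests on a non-vanishing argument followed by the Riccati comparison. For the contractive design, the proof also passes through Petersen's lemma and a contraction property. We are not aware of another proof of these theorems.

**Considered framework.** We keep the setting of [1]. The plant is unknown, but a library spanning its drift is available, together with noise-free data satisfying a rank condition. The controller is obtained by either the linearization method or the contractive design, and is implemented with either threshold.

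**Contribution.** We prove both theorems of [1] at once, without using any of its auxiliary results. The main simplification is Lemma 2. We estimate the error *forward* from the last event and the state *backward* from the next one. The two time spans add up to the inter-event time, so the maximal speed of the error satisfies a linear inequality from which it cancels. What remains is exactly the bound of [1]. No quotient is differentiated, no comparison equation is solved, and the state need not be kept away from zero. We also obtain the Lyapunov inequality of each design by evaluating its matrix constraint at a single vector.

Dividing a threshold by an a priori speed bound is routine when the threshold has a positive offset, see, e.g., [7, §6.2]. Bounding a quantity by a multiple of itself is a classical device, familiar from uniqueness proofs for Lipschitz equations and from lower bounds on their periods [8, 9]. We have not seen the two-sided estimate of Lemma 2 used for relative thresholds. The Lyapunov part of the proof is the usual one [1, 2, 4].

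**Structure.** Section 2 fixes the setting and Section 3 treats the two controllers. The theorem is stated and proved in Section 4. Section 5 gives an example that attains the inter-event bound.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\underline\lambda$ for the smallest eigenvalue, and $(a,b)$ for stacked column vectors. The symbols $\succ$ and $\preceq$ refer to the usual order on symmetric matrices. The *mean value inequality* states that $|g(b)-g(a)|\le (b-a)\max_{[a,b]}|\dot g|$ for a $C^1$ vector function $g$.

## 2. Problem formulation

### 2.1. System and control objective

The plant is

$$\dot x=f(x)+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$

where the vector field $f$ and the constant matrix $B$ are unknown. The input may be updated only at sampling times $0=t_0<t_1<\cdots$. The objective is to stabilize the origin while keeping $t_{k+1}-t_k$ bounded away from zero.

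### 2.2. Prior knowledge and data

The first assumption is [1, Assumption 1], with the normalization adopted in [1, (4)–(5)].

**Assumption 1.** There is a known smooth map $\zeta\colon\mathbb R^n\to\mathbb R^s$ of the form

$$\zeta(x)=(x,Q(x)),\qquad \lim_{x\to0}\frac{|Q(x)|}{|x|}=0,\tag{2}$$

such that $f=A\zeta$ for an unknown matrix $A$. ◁

We are given $T$ samples $(u_i,x_i,\dot x_i)$ that satisfy (1). Let $U_0$, $Z_0$ and $X_1$ be the matrices with columns $u_i$, $\zeta(x_i)$ and $\dot x_i$, respectively. Then

$$X_1=AZ_0+BU_0.\tag{3}$$

**Assumption 2.** The rows of $\begin{bmatrix}U_0\\ Z_0\end{bmatrix}$ are linearly independent. ◁

## 3. Certifying the feedback controller from data

For any gain $K\in\mathbb R^{m\times s}$, Assumption 2 provides matrices $G$ and $L$ with

$$\begin{bmatrix}K\\ I_s\end{bmatrix}=\begin{bmatrix}U_0\\ Z_0\end{bmatrix}G,\qquad \begin{bmatrix}K\\ 0\end{bmatrix}=\begin{bmatrix}U_0\\ Z_0\end{bmatrix}L.\tag{4}$$

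Multiplying (3) by $G$ and by $L$ gives the representation used in [4, 5, 10],

$$X_1G=A+BK,\qquad X_1L=BK.\tag{5}$$

Write $G=[\,G_1\;\;G_2\,]$, where $G_1$ has $n$ columns, and fix $\Omega\succ0$. Both designs look for $P\succ0$, $G$ and $K$ subject to the first equation in (4).

The *linearization method* [5] imposes

$$H:=X_1G_1P+P(X_1G_1)^\top+\Omega\preceq0.\tag{6}$$

It also minimizes $\|X_1G_2\|$, but optimality will play no role.

The *contractive design* [6] starts from a convex set $\mathcal X$ with the origin in its interior and a matrix $R_Q\in\mathbb R^{n\times r}$ such that

$$\frac{\partial Q}{\partial x}(x)^\top\frac{\partial Q}{\partial x}(x)\preceq R_QR_Q^\top\qquad\forall x\in\mathcal X.\tag{7}$$

It imposes the following constraint, which implies (6):

$$\begin{bmatrix}H&X_1G_2&PR_Q\\ (X_1G_2)^\top&-I_{s-n}&0\\ (PR_Q)^\top&0&-I_r\end{bmatrix}\preceq0.\tag{8}$$

As in [1], put $S:=P^{-1}$, $V(x):=x^\top Sx$, $\beta:=\underline\lambda(S^{1/2}\Omega S^{1/2})$ and

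$$(\mathcal Y,\Theta,\Phi):=\begin{cases}(\mathbb R^n,\ S\Omega S,\ SX_1G_2)&\text{for the linearization method,}\\ (\mathcal X,\ \beta S,\ 0)&\text{for the contractive design.}\end{cases}$$

In both cases $\Theta\succ0$, and $\mathcal Y$ is a neighbourhood of the origin.

**Lemma 1.** *Under Assumption 1, every feasible point $(P,G,K)$ of either design satisfies*

$$2x^\top SX_1G\zeta(x)\le-x^\top\Theta x+2x^\top\Phi Q(x)\qquad\forall x\in\mathcal Y.\tag{9}$$

*Proof.* For the linearization method, (9) is the inequality $(Sx)^\top H(Sx)\le0$.

For the contractive design, let $x\in\mathcal X$. The quadratic form of (8) at the vector $(Sx,Q(x),R_Q^\top x)$ gives

$$2x^\top SX_1G\zeta(x)+x^\top S\Omega Sx\le|Q(x)|^2-|R_Q^\top x|^2.$$

By convexity and (7), the curve $\theta\mapsto Q(\theta x)$, $\theta\in[0,1]$, has speed at most $|R_Q^\top x|$. It starts at $0$, so the right-hand side is nonpositive. Since $S\Omega S\succeq\beta S$, (9) follows. ∎

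Testing a matrix inequality against a sector bound in this way is standard for Lur'e systems [11]. A version for Jacobians appears in [6, §III-C].

## 4. Certifying the triggering policy from data

With $u(t)=K\zeta(x(t_k))$ on $[t_k,t_{k+1})$, the closed loop is, by (5),

$$\dot x=X_1G\zeta(x)+X_1Le,\qquad e(t):=\zeta(x(t_k))-\zeta(x(t)).\tag{10}$$

The two policies differ in the signal with which $e$ is compared. Set $y:=x$ for the *error-state threshold* and $y:=\zeta(x)$ for the *error-library threshold*. Given $\sigma>0$, the next sampling time is

$$t_{k+1}:=\begin{cases}\inf\{t>t_k:\ |e(t)|=\sigma|y(t)|\}&\text{if }x(t_k)\ne0,\\ +\infty&\text{otherwise,}\end{cases}\tag{11}$$

where $\inf\emptyset=+\infty$.

A solution is obtained by concatenating the smooth flows (10) for as long as possible. We do not presuppose that it exists for all $t\ge0$. A set is *invariant* if every solution starting in it stays in it throughout its domain.

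If $x(t_k)=0$, then $x$ and $e$ remain zero. Otherwise $|e|<\sigma|y|$ at $t_k$, so by continuity $t_{k+1}>t_k$ and the inequality persists until the next event. Hence every solution satisfies, on its whole domain,

$$|e(t)|\le\sigma|y(t)|.\tag{12}$$

### 4.1. Time between two events

**Lemma 2.** *Let $\ell,\sigma>0$, and let $y$ and $e$ be $C^1$ vector functions on $[a,b]$ with*

$$|\dot y|\le|\dot e|\le\ell\,(|y|+|e|).\tag{13}$$

*If $e(a)=0$, $y(a)\ne0$ and $|e(b)|=\sigma|y(b)|$, then*

$$b-a\ge\frac1\ell\,\frac{\sigma}{1+\sigma}.$$

*Proof.* Let $v$ be the maximum of $|\dot e|$ on $[a,b]$, attained at $t$. We have $v>0$, since otherwise $e(b)=0$ and $y(b)=y(a)\neq0$. Both functions move at speed at most $v$, so

$$|e(t)|\le v(t-a),\qquad |y(t)|\le|y(b)|+v(b-t),\qquad |y(b)|=\frac{|e(b)|}{\sigma}\le\frac{v(b-a)}{\sigma}.$$

Therefore

$$v\le\ell\,(|y(t)|+|e(t)|)\le\ell\,v\,(b-a)\Big(1+\frac1\sigma\Big).$$

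Dividing by $v$ gives the claim. ∎

### 4.2. Error-state and error-library thresholds

We now write the quantities of [1] in a form common to both policies. For the error-state threshold, let

$$D:=\tfrac12\Theta,\qquad N:=SX_1L.$$

For the error-library threshold, fix any $\eta>0$ and let

$$D:=\begin{bmatrix}\frac12\Theta&0\\0&\eta I_{s-n}\end{bmatrix},\qquad N:=\begin{bmatrix}SX_1L\\0\end{bmatrix}.$$

In both cases $D\succ0$ and $y^\top Ne=x^\top SX_1Le$. The parameter $\sigma$ is selected through the inequality

$$\mu\begin{bmatrix}-D&N\\N^\top&0\end{bmatrix}-\begin{bmatrix}-\sigma^2I&0\\0&I_s\end{bmatrix}\preceq0,\tag{14}$$

which is linear in $(\mu,\sigma^2)$. It is [1, (22)] for the first threshold and [1, (30)] for the second.

Next, define

$$q(x):=-x^\top\Theta x+2x^\top\Phi Q(x)+y^\top Dy,$$

$$\mathcal W:=\{x\in\mathcal Y:\ q(x)<0\},\qquad \mathcal R_\gamma:=\{x:\ V(x)\le\gamma\}.$$

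Thus $q(x)=-\frac12x^\top\Theta x+2x^\top\Phi Q(x)$ for the first threshold, and the term $\eta|Q(x)|^2$ is added for the second. Accordingly, $\mathcal W$ is the set in [1, (23)] or [1, (31)].

Finally, for a nonempty compact set $\mathcal R$, let

$$\omega:=\max_{x\in\mathcal R}\Big\|\frac{\partial\zeta}{\partial x}(x)\Big\|\cdot\max\{\|X_1G\|,\|X_1L\|\},\qquad \rho:=\sup_{x\in\mathcal R\setminus\{0\}}\frac{|\zeta(x)|}{|y|},\qquad \ell:=\omega\rho,\tag{15}$$

with $\rho:=1$ if $\mathcal R=\{0\}$. By (2), $1\le\rho<\infty$ and $\|\partial\zeta/\partial x\|\ge1$. By (6), $X_1G\ne0$. Hence $0<\ell<\infty$, and $\ell$ is computed without knowing $A$ or $B$. For $y=x$ it is the constant $\ell$ of [1, Thm. 1]. For $y=\zeta(x)$ we have $\rho=1$, and it is the constant $\omega$ of [1, Thm. 2].

**Theorem 1** ([1, Thms. 1 and 2]). *Suppose that Assumptions 1–2 hold. Let $(P,G,K)$ be a feasible point of either design of Section 3, let $L$ satisfy (4), and choose either threshold. Then (14) has a solution with $\mu,\sigma>0$. For every such solution, the closed loop (10)–(11) has the following properties.*

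*(a) If $\mathcal R$ is a compact invariant set, then every solution starting in $\mathcal R$ satisfies*

$$t_{k+1}-t_k\ge\tau(\sigma):=\frac1\ell\,\frac{\sigma}{1+\sigma}$$

*at each of its sampling times $t_k$, with $\ell$ as in (15).*

*(b) The origin is asymptotically stable. Every set $\mathcal R_\gamma\subseteq\mathcal W\cup\{0\}$ is invariant and lies in the basin of attraction.*

*Proof.* Inequality (14) says that, for all vectors $y$ and $e$,

$$\mu\,(2y^\top Ne-y^\top Dy)\le|e|^2-\sigma^2|y|^2.\tag{16}$$

Since $2\mu\,y^\top Ne\le|e|^2+\mu^2\|N\|^2|y|^2$, it holds for $\mu=\sigma=\underline\lambda(D)/(1+\|N\|^2)$. This proves feasibility. From now on, $(\mu,\sigma)$ is any positive solution.

*Item (a).* We may assume $t_{k+1}<\infty$, so that $x(t_k)\neq0$ and $y(t_k)\ne0$. Consider (10) on the closed interval $[t_k,t_{k+1}]$, with $e(t_{k+1})$ taken before the reset. Then $e(t_k)=0$ and, by continuity, $|e(t_{k+1})|=\sigma|y(t_{k+1})|$. The entries of $y$ are entries of $\zeta(x)$, whose time derivative is $-\dot e$. Since $x$ stays in $\mathcal R$,

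$$|\dot y|\le|\dot e|=\Big|\frac{\partial\zeta}{\partial x}(x)\big(X_1G\zeta(x)+X_1Le\big)\Big|\le\omega\,(|\zeta(x)|+|e|)\le\ell\,(|y|+|e|).$$

Lemma 2 gives the claim.

*Item (b).* Let $\dot V$ be the right derivative of $V$ along a solution. By (12) and (16), $2y^\top Ne\le y^\top Dy$. Together with Lemma 1, this yields

$$\dot V=2x^\top SX_1G\zeta(x)+2y^\top Ne\le q(x)\qquad\text{whenever }x\in\mathcal Y.$$

By (2), $q(x)=-\frac12x^\top\Theta x+o(|x|^2)$. Thus $-q/V$ is bounded below by a positive constant on a punctured neighbourhood of the origin. In particular, $\mathcal R_\gamma\subseteq\mathcal W\cup\{0\}$ for all small $\gamma>0$.

Fix any $\gamma>0$ for which this inclusion holds (the case $\mathcal R_0=\{0\}$ is trivial). The function $-q/V$ is continuous and positive on $\mathcal R_\gamma\setminus\{0\}$. By the bound near the origin and compactness away from it, its infimum $c$ is positive. Hence

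$$\dot V\le-cV\qquad\text{whenever }x\in\mathcal R_\gamma.\tag{17}$$

Suppose that a solution starting in $\mathcal R_\gamma$ is outside it at some time. At the last earlier time with $V=\gamma$ we would have $\dot V\ge0$, contrary to (17). So $\mathcal R_\gamma$ is invariant.

Solutions starting in $\mathcal R_\gamma$ are therefore bounded, so no flow escapes in finite time, and by (a) their sampling times do not accumulate. They are thus defined for all $t\ge0$, and (17) gives

$$V(x(t))\le\exp(-ct)\,V(x(0)).$$

This proves both stability of the origin and convergence from all of $\mathcal R_\gamma$. ∎

### 4.3. Discussion

*Comparison with the original proof.* The table lists the steps that have been replaced.

| Step | In [1] | Here |
|---|---|---|
| Lyapunov inequality for the contractive design | Schur complement, case distinction, Petersen's lemma, contractivity, mean value theorem | One test vector and the mean value inequality |
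| Feasibility of (14) | Auxiliary constant and Schur complement | Explicit solution |
| $x(t)\ne0$ between events | Limit argument by contradiction | Not needed |
| Inter-event bound | Derivative of a quotient of norms, Riccati inequality, comparison with an ODE | Mean value inequality |
| Second threshold | Second proof | Same proof |

*Why the estimate runs backward.* One could instead estimate both signals from $t_k$, using $|y(t)|\le|y(t_k)|+|e(t)|$ and Grönwall's inequality. This gives

$$t_{k+1}-t_k\ge\frac1{2\ell}\ln\Big(1+\frac{2\sigma}{1+\sigma}\Big).$$

That bound excludes Zeno behavior, but it is strictly smaller than $\tau(\sigma)$. The loss arises because the motion on $[t_k,t]$ is counted twice, once in $e$ and once in $y$. Lemma 2 charges $[t_k,t]$ to $e$ and $[t,t_{k+1}]$ to $y$.

*Scope.* Lemma 2 uses a single gain for $|y|$ and $|e|$, as do the theorems of [1] and [4, Thm. 2]. We do not claim to recover the finer bounds that the Riccati method gives when the two gains are kept separate, as in [2, 3].

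## 5. Example

The scalar integrator shows that nothing is lost in Lemma 2. Take $\dot x=u$, the library $\zeta(x)=x$, and any data satisfying Assumption 2. The two thresholds then coincide.

For $\kappa>0$, the choice $K=-\kappa$, $P=1$, $\Omega=2\kappa$ satisfies (6) and gives $D=\kappa$, $N=-\kappa$ and $\ell=\kappa$. Inequality (14) becomes $\sigma^2+\mu^2\kappa^2\le\mu\kappa$. Hence every $\sigma\in(0,\frac12]$ is admissible, with $\mu=1/(2\kappa)$.

Between events,

$$x(t)=\big(1-\kappa(t-t_k)\big)\,x(t_k),\qquad e(t)=\kappa(t-t_k)\,x(t_k).$$

For $x(t_k)\neq0$, the inter-event time $h$ solves $\kappa h=\sigma(1-\kappa h)$. Every inter-event time is therefore exactly $\tau(\sigma)$.

## 6. Concluding remarks

We have reproved the stability and inter-event guarantees of [1] for both controller designs and both thresholds, under the original assumptions. Apart from the usual Lyapunov argument, the proof needs only quadratic forms and the mean value inequality. Lemma 2 makes no reference to data or to a Lyapunov function, so it applies to any relative-threshold scheme whose signals satisfy (13).
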